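# Taut Search of an Unknown City

Claude

*Autonomous unpublished manuscript*

**Abstract**

Betke, Rivest, and Singh showed that a grid graph with rectangular obstacles can be explored in linear time by a learner that always *knows* a shortest path home. We study *taut search*, in which a rope paid out behind the learner must always *be* a shortest path home. On such graphs with $n$ edges, a learner that senses only incident edges needs $\Theta(n^2/\log n)$ steps in the worst case. If the rope may exceed the distance home by $k$, where $1\le k\le n/2$, the cost is $\Theta(n^2/(k\log(n/k)))$. The algorithms are deterministic, and the lower bounds hold for randomized learners as well.

## 1 Introduction

Consider a robot that maps an unknown site while a cable unwinds behind it. If it is called home, it simply follows the cable back. We would like this route to be a shortest one at every moment of the exploration.

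Betke, Rivest, and Singh [1] call a search *optimally interruptible* if the learner always knows a shortest path to the start vertex. They give two such searches that run in linear time on *city-block graphs*, which are grids with rectangular obstacles. One of them, the ray algorithm, is a form of depth-first search, and so is a natural candidate for a robot on a cable. They point out, however, that its search tree need not be a shortest-path tree: the learner may pass an obstacle on one side and know that the other side is shorter. We show that this cannot be repaired without a nearly quadratic running time.

Exploration with a cable has been studied by Duncan, Kobourov, and Kumar [2], Shnaps and Rimon [3], Sharma et al. [4], and Bouchard, Dieudonné, Labourel, and Pelc [5]. These papers limit the total length of the cable. In particular, any graph of radius $r$ can be explored in linear time with a cable of length $(1+\alpha)r$, for fixed $\alpha>0$ [2]. Devismes, Dieudonné, and Labourel [6] prove lower bounds for related constraints, in settings where the total cost remains linear. Closest to our constraint is the planner of Shapovalov and Pereira [7], which reroutes a tether when its length would exceed the shortest possible by a given tolerance. We know of no earlier superlinear lower bound for a constraint of this kind on city-block graphs.

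We call a search *$k$-taut* if its rope is never more than $k$ longer than the learner's distance from the start. Our main result is that the worst-case cost of $k$-taut search, over city-block graphs with at most $n$ edges, is
$$\Theta\!\left(\frac{nM}{\log M}\right),\qquad\text{where } M=2+\frac{n}{k+1}.$$
Thus linear time requires $k=\Omega(n)$. With a map, $2n$ steps suffice even for $k=0$. Without one, the rectangular structure saves only a logarithmic factor over the quadratic cost of breadth-first search. The lower bound holds for randomized learners that may fail with probability $1/4$, and for ropes that slide over open ground and catch only on obstacles.

Section 2 defines the model. Section 3 describes distances in city-block graphs and proves the geometric inequality behind the logarithm. Section 4 proves the lower bound, and Sections 5 and 6 give matching algorithms. Section 7 shows, as a by-product, that the piecemeal algorithms of [1] have the best possible dependence on their fuel parameter $\alpha$. Section 8 lists some open problems.

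## 2 The formal model

### 2.1 City-block graphs

A *city-block graph* $G=(V,E)$ is a connected subgraph of the integer grid whose outer boundary is a rectangle and whose bounded faces are all rectangles. Faces larger than $1\times1$ are *obstacles*. Our algorithms allow obstacles to touch. In our lower bounds, obstacles share no vertex with each other or with the outer boundary.

The learner starts at $s=(0,0)$. It senses only the directions of the edges at its current vertex, and it names vertices by their coordinates. It must traverse every edge, and each traversal costs one step. A vertex is *complete* once all its edges have been traversed.

Throughout, $n\ge4$ is an upper bound on $|E|$, and hence on $|V|$. We write $d[v]$ for the distance from $s$ to $v$, called the *depth* of $v$. We write $r$ for the largest depth and $\|\cdot\|$ for the $L_1$ norm.

### 2.2 Ropes

The *excess* of a walk $P$ from $s$ to $v$ is $|P|-d[v]$. Since $G$ is bipartite, each step is either *uphill* or *downhill*, changing the depth by $+1$ or $-1$. The excess is twice the number of downhill steps.

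As in [2], the *rope* is what remains of the learner's walk after repeatedly deleting immediate reversals, that is, replacing $u,v,u$ by $u$. For an integer $k\ge0$, a search is *$k$-taut* if its rope always has excess at most $k$. A $0$-taut search is optimally interruptible.

For the lower bound we allow more. Two walks are *equivalent* if one can be obtained from the other by inserting and deleting immediate reversals and circuits of $1\times1$ faces. A search is *weakly $k$-taut* if, at all times, its walk so far is equivalent to a walk of excess at most $k$. Every $k$-taut search is weakly $k$-taut.

## 3 Shortest paths in city-block graphs

### 3.1 Profiles

We first put the canonical paths and meeting points of [1] into a form suited to calculation. The facts in this subsection are essentially known; see also de Rezende, Lee, and Wu [8].

The *profile* $f_y$ of row $y$ is a function on all columns of the city, including those where row $y$ passes through an obstacle. Let $f_0(x)=|x|$. For $y>0$, let $f_y$ agree with $f_{y-1}$, except that for each face with north side $[a,b]\times\{y\}$ we set
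$$f_y(x)=\min\{f_{y-1}(a)+x-a,\ f_{y-1}(b)+b-x\}\qquad(a<x<b).$$
We say that the face replaces the profile by its *tent* over $[a,b]$. Profiles for $y<0$ are defined symmetrically, using south sides. Let $D(x,y)=|y|+f_y(x)$.

**Lemma 1** *Profiles have the following properties.*

*(a) The values of $f_y$ in adjacent columns differ by exactly one.*

*(b) For $y>0$ we have $f_y(x)\ge f_{y-1}(x)$, with equality unless $(x,y)$ is a vertex with no south edge.*

*(c) Every vertex $v$ has $d[v]\ge D(v)$.*

*(d) From every vertex with $y\ge0$ there is a path to row $0$ along which $D$ decreases by one at each step.*

**Proof:** The tent of a 1-Lipschitz function is the largest 1-Lipschitz function with the same values at $a$ and $b$. Taking tents also preserves the congruence $f_y(x)\equiv x \pmod 2$. This gives (a) and the inequality in (b). Values change only strictly inside north sides of faces, which gives the rest of (b).

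It follows that $D$ changes by one along every edge. Since $D(s)=0$, we obtain (c).

For (d), go south when possible. A vertex with $y>0$ and no south edge lies strictly inside the north side of a face. From such a vertex, walk to a corner that attains the minimum in the tent. □

Call a vertex $v=(x,y)$ *northern* if $y\ge0$ and $d[v]=D(v)$.

**Lemma 2** *Every vertex is northern in at least one of the four rotations of $G$ about $s$. If $s$ lies on the south boundary, then every vertex is northern in $G$ itself, and every southward step is downhill.*

**Proof:** Suppose the path of Lemma 1(d) from $v$ contains a vertex $u$ with $d[u]=\|u\|$. Since $\|u\|\le D(u)$, we have $d[v]\le d[u]+D(v)-D(u)\le D(v)$, so $v$ is northern. If $s$ is on the south boundary, any vertex of row $0$ can serve as $u$. Together with Lemma 1(b), this proves the second statement.

Because faces are rectangles, every vertex other than the northeast corner of the city has a north or an east edge. Hence a monotone staircase leads from $s$ to that corner, and similarly to the other three corners. All vertices $u$ on these staircases have $d[u]=\|u\|$. The staircases divide the city into four regions. After a rotation, $v$ lies on or above the union of the northwest and northeast staircases. Its path to row $0$ must then meet one of them. □

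### 3.2 Chains of detours

For an integer $\lambda\ge1$, a *$\lambda$-chain* is a sequence of vertices $v_1,v_2,\ldots$ such that
$$d[v_{i+1}]-d[v_i]\ \ge\ \|v_{i+1}-v_i\|+\lambda\qquad\text{for all } i.$$
Each vertex is deeper, by at least $\lambda$, than open ground beyond its predecessor would allow. By the triangle inequality, a subsequence of a $\lambda$-chain is a $\lambda$-chain. We now show that a long chain forces the city to have many vertices at every scale of distance around it.

**Lemma 3** *Let $v_1,\ldots,v_{3h}$ be a $\lambda$-chain of northern vertices. Then at least $\frac{\lambda h}{4}\ln(1+2h)$ vertices $w$ satisfy $d[v_1]<D(w)<d[v_{3h}]$.*

**Proof:** Write $v_i=(x_i,y_i)$ and $F_i=f_{y_i}(x_i)$, so that $d[v_i]=y_i+F_i$. For $i<j$, the chain condition gives
$$F_j-F_i\ge|x_j-x_i|+\lambda(j-i).\tag{1}$$
This implies $y_i<y_j$, since otherwise Lemma 1 would give $F_j\le f_{y_i}(x_j)\le F_i+|x_j-x_i|$. By (1) and Lemma 1(a), every column $x$ satisfies
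$$\begin{aligned}f_{y_j}(x)-f_{y_i}(x)&\ge F_j-F_i-|x-x_i|-|x-x_j|\\&\ge\lambda(j-i)-2\min\{|x-x_i|,|x-x_j|\}.\end{aligned}\tag{2}$$

Consider the integer pairs $(j,x)$ with $h<j\le2h$ and $0\le x-x_j<\lambda h/2$. The profile never changes on the east boundary. So (2), with $i=1$, shows that this boundary is at least $\lambda h/2$ columns east of $x_j$. Thus $x$ is a column of the city.

Again by (2), $f_{y_j}(x)>f_{y_1}(x)$. By Lemma 1(b), column $x$ therefore contains a vertex in some row in $(y_1,y_j]$. Let $w(j,x)$ be the highest such vertex. The profile value at $w(j,x)$ equals $f_{y_j}(x)$. It is within $\lambda h/2$ of $F_j$, and so by (1) lies strictly between $F_1$ and $F_{3h}$. Hence $d[v_1]<D(w(j,x))<d[v_{3h}]$.

To count the distinct vertices $w(j,x)$, give the pair $(j,x)$ the weight
$$\frac{\lambda}{\lambda+4(x-x_j)}.$$
Suppose that $g$ pairs yield the same vertex. They have the same $x$ and the same value $f_{y_j}(x)$. For each pair $(j,x)$ among them, there is a pair $(i,x)$ among them with $|i-j|\ge(g-1)/2$. By (2), $4(x-x_j)\ge\lambda(g-1)$, so each of the $g$ weights is at most $1/g$. The number of distinct vertices is therefore at least the total weight, which is at least
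$$h\int_0^{\lambda h/2}\frac{\lambda\,dz}{\lambda+4z}=\frac{\lambda h}{4}\ln(1+2h).\qquad\square$$

**Lemma 4** *Suppose that $\lambda$-chains with $N_1,N_2,\ldots$ vertices lie in pairwise disjoint intervals of depths, and let $h_p=\lfloor N_p/12\rfloor$. Then*
$$\sum_p h_p\ln(1+2h_p)\le 16n/\lambda.$$
*In particular, a $1$-chain has $O(n/\log n)$ vertices.*

**Proof:** By Lemma 2, the $p$-th chain has $3h_p$ vertices that are northern in one common rotation. Apply Lemma 3 to these. Chains that use the same rotation yield disjoint sets of vertices, so each vertex is counted at most four times. □

## 4 The lower bound

We build a city with a tall obstacle, the *tower*, just north of $s$. Beyond it lie two columns of small obstacles, the *keys*. A nearly taut rope to a western key must pass west of the tower, and one to an eastern key must pass east of it. But the absence of a single key would open a shortcut to all later keys on the other side. The learner must therefore check the two sides in alternation, walking around the tower each time.

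### 4.1 Description of the city

Fix $J\ge5$, and let
$$\kappa=k+2,\qquad a_j=(2^j+1)\kappa,\qquad T=\kappa J2^J,\qquad N=2^{J-2}.$$
The city $G$ occupies $[-a_J-1,a_J+1]\times[0,T+2^{J+1}]$. Its obstacles are the following rectangles and their mirror images in the line $x=0$.

- The *tower* is $[-\kappa,\kappa]\times[1,T]$.
- For $1\le u<2^J$, *layer* $u$ consists of *slabs* of height one between rows $T+2u-1$ and $T+2u$. The layer has *type* $j$ if $2^{j-1}$ is the largest power of two dividing $u$. A slab of type $1$ spans $[-a_1,a_1]$. A slab of type $j\ge2$ spans $[\kappa,a_j]$.
- The *fillers* are $[\kappa+1,a_J]\times[1,T]$ and, for $2\le j<J$ and $0\le i<2^{J-j}$,
$$[a_j+1,\ a_{j+1}-1]\times[T+2^{j+1}i+1,\ T+2^{j+1}(i+1)-2].$$

The fillers with index $j$ avoid the rows of all layers of type greater than $j$, and the columns of all other layers. Thus no two obstacles touch.

```
            ============                layer 7
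        ========    ========            layer 6 (keys)
            ============                layer 5
================    ================    layer 4
            ============                layer 3
        ========    ========            layer 2 (keys)
            ============                layer 1
                ####
                ####                    tower
                ####
                 s
```

Figure 1: The tower, much shortened, and the first seven layers. Fillers are not shown.

For $0\le i<N$, let $y_i=T+8i$. The *keys* are the slabs of type $2$, namely
$$K_i^+=[\kappa,5\kappa]\times[y_i+3,y_i+4]$$
and their mirror images $K_i^-$. To *visit* a key is to visit a vertex on its boundary. For $\sigma\in\{+,-\}$, let $G_i^\sigma$ be the city obtained from $G$ by dividing $K_i^\sigma$ into unit squares. This adds only vertical edges between vertices of that key.

**Lemma 5** *The graphs $G$ and $G_i^\sigma$ have at most $CT$ edges, for an absolute constant $C$.*

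**Proof:** It suffices to count vertices. Rows $0$, $1$, and $T$ have $O(\kappa2^J)$ vertices, and each of rows $2,\ldots,T-1$ has eight. Above row $T$, the columns with $|x|\le a_2$ or $|x|\ge a_J$ contain $O(\kappa2^J)$ vertices.

For each $2\le j<J$, the columns with $a_j\le|x|\le a_{j+1}$ contain $O(1)$ vertices in each row above $T$, apart from $O(2^{J-j})$ rows in which they contain $O(\kappa2^j)$. Summing over $j$ gives $O(\kappa J2^J)=O(T)$. □

### 4.2 Distances in the city

Since $s$ is on the south boundary, $d[(x,y)]=y+f_y(x)$ by Lemma 2.

The fillers do not change any profile. For the two beside the tower this is clear, since $|x|$ is linear on their spans. For the others, note that every slab either spans all of $[a_j,a_{j+1}]$ or misses its interior. By induction on the row, every profile is concave on this interval, and a concave function with slopes $\pm1$ is its own tent.

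**Lemma 6** *Let $c_i=(8i+1)\kappa$. For $0\le i<N$ and $|x|\le5\kappa$,*
$$f_{y_i}(x)=c_i+\bigl||x|-\kappa\bigr|.$$

**Proof:** A *block of order $j$* consists of layers $u+1,\ldots,u+2^j-1$, where $2^j$ divides $u$. It changes the profile only where $|x|<a_j$. We claim that if the profile on $[-a_j,a_j]$ is
$$c+\bigl||x|-\kappa\bigr|\tag{3}$$
before such a block, then after the block it is
$$c+2^{j+1}\kappa+\kappa-|x|.\tag{4}$$
For $j=1$, the block is a single slab, and (4) is the tent of (3).

For $j>1$, the block consists of a block of order $j-1$, a layer of type $j$, and another block of order $j-1$. After the first of these, the profile has the value $c+2^j\kappa$ at both $\kappa$ and $a_j$. The tent over $[\kappa,a_j]$ therefore peaks at the midpoint, which is $a_{j-1}$. So the second block is entered with a profile of the form (3) on $[-a_{j-1},a_{j-1}]$, with $c+2^j\kappa$ in place of $c$. By induction it produces (4) on that interval. For $a_{j-1}\le|x|\le a_j$, the tent already agrees with (4). This proves the claim.

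The tower leaves the profile (3) with $c=\kappa$. Following the induction down from the block of order $J$, we see that a block beginning with layer $u+1$ is entered with the form (3) and $c=\kappa+2\kappa u$. Take $j=2$ and $u=4i$. □

**Lemma 7** *Let $d'$ denote depth in $G_i^\sigma$. If $j>i$ and $v$ is a vertex of $K_j^{-\sigma}$, then $d'[v]\le d[v]-2\kappa$.*

**Proof:** Let $g_t^\pm=(\pm\kappa,y_t)$, so that $d[g_t^\pm]=y_t+c_t$. By Lemma 6 and the definition of profiles, for $\kappa\le x\le5\kappa$ we have
$$f_{y_t+3}(x)=c_t+2\kappa+|x-3\kappa|,\qquad f_{y_t+4}(x)=c_t+6\kappa-|x-3\kappa|.$$
These values are attained by walking from $g_t^+$ east $2\kappa$ steps, north $3$ steps, and then around the key. So every vertex of $K_t^+$ has a shortest path through $g_t^+$.

If $t+1<N$, continue from the northwest corner of this key east $2\kappa$, north $2$, west $2\kappa$, and north $2$. The whole path leads from $g_t^+$ to $g_{t+1}^+$ in $8\kappa+8$ steps, which is the difference of their depths. The same statements hold on the west side. Hence $v$ has a shortest path in $G$ through $g_{i+1}^{-\sigma}$.

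By symmetry, assume $\sigma=+$. In $G_i^+$ we can walk from $g_i^+$ east $2\kappa$, north $6$, west $4\kappa$, and north $2$. This reaches $g_{i+1}^-$ in $6\kappa+8$ steps, a saving of $2\kappa$. □

### 4.3 The cost of changing sides

For a walk $P$, let $X(P)$ be the number of eastward traversals, minus the number of westward traversals, of the edges $\{(0,y),(1,y)\}$ with $y\ge T$. In $G$ and in every $G_i^\sigma$, this quantity has two properties.

- Equivalent walks have the same value of $X$. Indeed, a $1\times1$ face has either two of these edges or none.
- A walk between keys on opposite sides has $X=\pm1$ unless it descends to row $1$. Indeed, the tower blocks all other crossings above that row.

**Lemma 8** *In $G$, a walk $P$ from $s$ to a key with $X(P)\ne0$ has excess at least $2\kappa$. Consequently, a weakly $k$-taut search of $G$ takes at least $2T$ steps between visits to keys on opposite sides.*

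**Proof:** Only the tower and the slabs of type $1$ change the profile on $[-\kappa,\kappa]$, and each leaves a symmetric tent. Thus $f_y(x)=f_y(0)-|x|$ for $y\ge T$ and $|x|\le\kappa$.

If $X(P)\neq0$, then $P$ visits a vertex $(0,y)$ with $y\ge T$. Until it next reaches $|x|=\kappa$, the tower keeps it in rows $y\ge T$. On the way it makes at least $\kappa$ steps away from the line $x=0$, and all of these are downhill.

Since $2\kappa>k$, the walk of a weakly $k$-taut search has $X=0$ whenever it is at a key. The portion between visits to opposite keys therefore has $X=0$, and must descend to row $1$. □

**Lemma 9** *Let $i<j$. Suppose that the walk $W$ of a weakly $k$-taut search of $G$ reaches $K_j^{-\sigma}$ without having visited $K_i^\sigma$. Then in $G_i^\sigma$, every walk equivalent to $W$ has excess greater than $k$.*

**Proof:** Let $P$ be such a walk. By Lemma 8, $X(P)=X(W)=0$. If $P$ uses only edges of $G$, then Lemma 7 shows that its excess in $G_i^\sigma$ is at least $2\kappa$.

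Otherwise write $P=P_1P_2$, where $P_1$ is the longest prefix that lies in $G$. This prefix ends on $K_i^\sigma$. There are two cases.

Case 1: $X(P_1)\ne0$. By Lemma 8, $P_1$ has excess at least $2\kappa$ in $G$. Neither adding edges to the graph nor extending the walk can reduce the excess.

Case 2: $X(P_1)=0$. Then $X(P_2)=0$, so $P_2$ descends to row $1$. It makes at least $T$ southward steps, and by Lemma 2 these are downhill in $G_i^\sigma$. The excess is at least $2T>k$. □

**Theorem 1** *Suppose that on every city-block graph with non-touching obstacles and at most $n$ edges, a randomized learner, with probability at least $3/4$, visits all vertices within $t$ steps and is weakly $k$-taut while doing so. Then $t=\Omega(nM/\log M)$, where $M=2+n/(k+1)$. The learner may know $n$ and $k$.*

**Proof:** Choose the largest $J\ge5$ with $C\kappa J2^J\le n$. If there is none, then $M=O(1)$, and a grid with two rows gives the required bound $\Omega(n)$. Otherwise $T=\Omega(n)$ and $N=\Omega(M/\log M)$, so it suffices to prove $t>NT/4$. Suppose that $t\le NT/4$.

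Fix random bits for which the learner succeeds on $G$. Call an index $i$ *checked* if, for both signs $\sigma$, the learner first visits $K_i^\sigma$ before it visits any $K_j^{-\sigma}$ with $j>i$. If $i_1<\cdots<i_m$ are the checked indices, then the first visits to
$$K_{i_1}^+,\ K_{i_2}^-,\ K_{i_3}^+,\ \ldots$$
occur in this order. By Lemma 8, $2T(m-1)\le t$. Since $N\ge8$, we get $m\le1+N/8\le N/4$.

Let $i$ be unchecked, and let $\sigma$ be a sign for which the condition fails. With the same random bits, the learner moves identically in $G$ and $G_i^\sigma$ until it visits $K_i^\sigma$. By Lemma 9, it violates the constraint in $G_i^\sigma$ before then.

Thus every choice of bits that succeeds on $G$ fails on at least $3N/4$ of the $2N$ graphs $G_i^\sigma$. One of these graphs therefore has failure probability at least $\frac34\cdot\frac38>\frac14$, a contradiction. □

By Markov's inequality, the bound also holds for the expected cost of a learner that is always weakly $k$-taut.

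Theorem 1 applies in particular to variants of the ray algorithm. Suppose a learner moves only along its search tree, except to cross a non-tree edge and step straight back. If that tree is always a shortest-path tree, then the search is $2$-taut, and its worst-case cost is $\Omega(n^2/\log n)$.

## 5 The optimistic algorithm

We next match the lower bound for $k=0$. The algorithm combines two familiar ideas: repeated depth-first search [9], and treating unknown terrain as open [10].

From the infinite grid, delete every edge that the learner has seen to be absent at a visited vertex. Let $\varphi(v)$ be the distance from $s$ to $v$ in what remains. The learner can compute this *optimistic depth*. It satisfies $\varphi(v)\le d[v]$, and it changes by at most one along each edge of $G$.

**Lemma 10** *Let $U$ be a set of vertices already visited when $\varphi$ is computed. For every $v\in V\setminus U$ there is a $u\in V\setminus U$ with $\varphi(v)\ge d[u]+\|v-u\|$.*

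**Proof:** On a path that realizes $\varphi(v)$, let $u$ be the first vertex outside $U$. Every edge before $u$ leaves a visited vertex, and so belongs to $G$. The path therefore has at least $d[u]$ edges before $u$, and at least $\|v-u\|$ after it. □

The *optimistic algorithm* works in rounds until every visited vertex is complete. Each round computes $\varphi$, holds it fixed, and runs a depth-first search from $s$. From a vertex $u$, this search takes just the edges $\{u,v\}$ with $\varphi(v)=\varphi(u)+1$. It steps back at once if $v$ has already been reached in the round.

**Theorem 2** *The optimistic algorithm is $0$-taut, and it explores a city-block graph in $O(n^2/\log n)$ steps.*

**Proof:** At a vertex $v$, the rope has length $\varphi(v)\le d[v]$, so the search is $0$-taut. A round costs at most $2n$ steps.

If $\varphi(v)=d[v]$, then $\varphi$ increases at every step of a shortest path to $v$, and the round reaches $v$. So a vertex $v$ still unvisited after round $t$ has $d[v]\ge\varphi(v)+1$ in that round. By Lemma 10, some vertex $u$ unvisited before round $t$ satisfies
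$$d[v]\ge d[u]+\|v-u\|+1.$$
Repeating this argument gives a $1$-chain with $t+1$ vertices. By Lemma 4, all vertices are visited after $O(n/\log n)$ rounds. Then $\varphi=d$ on $V$, and one more round traverses every edge. □

## 6 The band algorithm

We now match the lower bound for all $k$. Theorem 2 covers $k<7$, so assume $k\ge7$. For now, suppose that the learner knows $n$, and let
$$\ell=\min\{\lfloor k/7\rfloor,\,n\},\qquad L=\lceil M^{1/4}\rceil.$$
Note that $n/\ell=\Theta(M)$.

We would like each round to reach every vertex with $d[v]\le\varphi(v)+\ell$, so that rounds are counted by $\ell$-chains. A single depth-first search does not ensure this, since it may waste its slack on the first route it finds. We instead run separate local searches from a few sources, in one band of depths at a time.

### 6.1 Clearing a neighborhood

The following subroutine adapts the technique of Duncan, Kobourov, and Kumar [2], who pay for relocations by grouping incomplete vertices into subtrees.

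**Lemma 11** *There is a procedure* CLEAR *that, called at a vertex $u$, completes every vertex within distance $\ell$ of $u$. During a call the excess of the rope rises by at most $6\ell$, and afterwards the rope is as it was. All calls in a search together cost $O(n)$ steps, provided that only explored edges are traversed between calls.*

**Proof:** We maintain a collection of *pieces*. A piece is an explored walk of length at most $\ell$, and every visited incomplete vertex lies on a piece. Initially the only piece is $s$. We use the following routine.

```
PROBE(z, i)
  while i < ℓ and z has an untraversed edge {z, z'}
    do move to z'
       PROBE(z', i+1)
       move back to z
```

A call PROBE$(z,0)$ completes $z$. It takes $2e$ steps, where $e$ is the number of new edges it finds. If the recursion never reaches $i=\ell$, it completes every vertex it visits. Otherwise $e\ge\ell$, and we cut its walk into $\lceil2e/\ell\rceil\le3e/\ell$ new pieces. So at most $1+3n/\ell$ pieces are ever created.

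CLEAR repeats the following as long as some incomplete vertex $w$ is joined to $u$ by an explored path of length at most $\ell$.

1. Walk to $w$ along this path, and remove from the collection a piece containing $w$.
2. Tour a spanning tree of the piece, calling PROBE$(z,0)$ at each vertex $z$.
3. Retrace the path to $u$.

Apart from the probes, an iteration costs at most $4\ell$ steps and uses up a piece. The total cost is thus at most $2n+4\ell(1+3n/\ell)=O(n)$. The rope is extended by at most $3\ell$ edges, which adds at most $6\ell$ to its excess.

Finally, suppose that some vertex within distance $\ell$ of $u$ is incomplete. Then the first incomplete vertex on a shortest path from $u$ to it qualifies as $w$, so the loop has not ended. □

To *sweep* a tree of explored edges is to tour it depth-first from its root, calling CLEAR at every vertex. From now on, step counts omit the steps made inside CLEAR.

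### 6.2 Description of the band algorithm

The learner calls CLEAR at $s$, and then works in stages $p=0,1,\ldots$ until every visited vertex is complete. Let $R=pL\ell$. At the start of stage $p$ the rope is empty, and all vertices of depth at most $R$ are complete. The learner therefore knows a shortest-path tree $S$ on these vertices.

The goal of the stage is to complete the *band* of vertices with depths in $(R,R+L\ell]$. The learner can test this goal: it holds exactly when no incomplete vertex is joined to $s$ by an explored path of length at most $R+L\ell$. We have two methods.

The *slow method* sweeps a shortest-path tree on the vertices of depth at most $R+i\ell$, for $i=0,\ldots,L-1$ in turn. Each sweep completes $\ell$ more levels, so the method reaches the goal in at most $2nL$ steps. A similar expansion of balls is used in [5].

The *fast method* uses a set $Z$ of *sources*. For $p=0$, let $Z=\{s\}$. For $p>0$, let $Z$ consist of the vertices of depth $R-\ell$ that have a descendant of depth $R$ in $S$. The method repeats the following round until the goal is reached.

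1. Compute $\varphi$, and hold it fixed for the round.
2. Tour $S$. On first reaching each source $z$, perform $L+1$ *local sweeps*.

For a local sweep, let $\hat\delta$ denote distance in the graph explored so far, and let
$$A=\{v:\ d[z]+\hat\delta(z,v)\le\min\{\varphi(v)+\ell,\ R+L\ell\}\}.$$
Since $\varphi$ changes by at most one along an edge, $A$ contains every shortest explored path from $z$ to a member of $A$. If $A$ is nonempty, the learner sweeps a tree of such paths that spans $A$.

In each stage, the *band algorithm* runs the fast method for at most $nL$ steps. If the method has not finished by then, the learner rewinds its rope and runs the slow method.

### 6.3 Correctness of the band algorithm

On a shortest-path tree rooted at $s$, the rope has excess zero. At a vertex $v$ of a local sweep, its length is at most $\varphi(v)+\ell\le d[v]+\ell$. By Lemma 11, the excess never exceeds $7\ell\le k$. Every stage reaches its goal by one of the two methods. So the algorithm is $k$-taut and explores the whole graph.

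### 6.4 Efficiency of the band algorithm

Let $N_p$ be the largest number of vertices in an $\ell$-chain within band $p$. Clearly $N_p\le L$.

**Lemma 12** *If it is not interrupted, the fast method finishes stage $p$ in at most $N_p$ rounds.*

**Proof:** We first show that a round completes every vertex $v$ of the band with $d[v]\le\varphi(v)+\ell$. Some shortest path from $s$ to $v$ passes through a source $z$. Its portion $\pi$ from $z$ to $v$ has at most $(L+1)\ell$ edges. Since $d-\varphi$ does not decrease along a shortest path from $s$, every vertex $u$ of $\pi$ has $d[u]\le\varphi(u)+\ell$.

Hence $u$ belongs to $A$ once the edges of $\pi$ up to $u$ are explored. Calling CLEAR at $u$ then completes $u$ and the next $\ell$ vertices of $\pi$. By induction, the first $i$ local sweeps from $z$ complete all vertices of $\pi$ within $i\ell$ steps of $z$. So the round completes $v$.

Now let $v$ be a vertex of the band that is incomplete after round $t$. Apply Lemma 10, taking $U$ to be the set of vertices complete before that round. We obtain a vertex $u\notin U$ with
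$$d[v]>\varphi(v)+\ell\ge d[u]+\|v-u\|+\ell.$$
Since $u$ was incomplete, $d[u]>R$, so $u$ also lies in the band. Repeating the argument gives an $\ell$-chain in the band with $t+1$ vertices. Thus $t<N_p$. □

**Theorem 3** *For every $k\ge0$, there is a deterministic $k$-taut search that explores every city-block graph with at most $n$ edges in $O(nM/\log M)$ steps, where $M=2+n/(k+1)$. The learner need not know $n$.*

**Proof:** Let $b_p$ be $\ell$ plus the number of vertices with depths in $[R-2\ell,R+L\ell]$. There are at most $\lceil n/(L\ell)\rceil=O(M/L)$ stages, and each vertex is counted in $O(1)$ of them. So $\sum_pb_p=O(n)$.

For $p>0$, distinct sources begin disjoint paths of $S$ that lead to depth $R$. Thus $|Z|\le b_p/\ell$, and this also holds for $p=0$. Every $v\in A$ satisfies
$$R-2\ell\le d[z]-\ell\le\varphi(v)\le d[v]\le R+L\ell,$$
so a local sweep costs at most $2b_p$. By Lemma 12 and the bound $N_p\le L$, the uninterrupted fast method costs at most
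$$Q_p=2nN_p+4L^2b_p^2/\ell.$$

An interrupted stage costs at most $4nL$, including the rewinding and the slow method. Using $\min\{a,b\}\le\sqrt{ab}$, we find that stage $p$ costs at most
$$4\min\{nL,Q_p\}\le 8nN_p+8b_p\sqrt{L^3n/\ell}.$$
The second terms sum to $O(nM^{7/8})$.

For the first terms, let $h_p=\lfloor N_p/12\rfloor$. Stages with $h_p\le\sqrt L$ contribute $O(M/\sqrt L)=O(M^{7/8})$ to $\sum_pN_p$. In all other stages, $N_p=O(h_p)$ and $\ln(1+2h_p)=\Omega(\log M)$. By Lemma 4 with $\lambda=\ell$, these stages contribute $O(M/\log M)$. Adding the $O(n)$ steps of CLEAR gives the stated bound.

If $n$ is unknown, the learner tries $n=4,8,16,\ldots$ in turn. It rewinds and starts afresh whenever it exceeds the bound for its current guess. Tautness does not depend on the guess being correct, and the bounds for the guesses sum to a constant times the last one. □

## 7 Piecemeal search with little spare fuel

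In a *piecemeal search* [1], the learner explores in phases that begin and end at $s$ and have at most $B=(2+\alpha)r$ steps. There is no rope. For $\alpha\le1$, the algorithms of [1] explore a city-block graph in $O(|E|/\alpha)$ steps. Profiles give a short proof that the factor $1/\alpha$ is needed even on these graphs.

**Theorem 4** *For every $0<\alpha\le1/2$, there are arbitrarily large city-block graphs on which every piecemeal search takes $\Omega(|E|/\alpha)$ steps, even if the graph is known in advance.*

**Proof:** Let $J=\lfloor\log_2(1/\alpha)\rfloor$, let $q\ge J$ be an integer, and let $m=2^Jq$. The city is $[-m,m]\times[0,2J+q]$, so $|E|=O(mq)$.

For $j=1,\ldots,J$, place slabs of half-width $m/2^j$ between rows $2j-1$ and $2j$, one centered at each local minimum of the current profile. By induction, the profile after the $j$-th layer zigzags regularly between $m-m/2^j$ and $m$, with maxima at $\pm m$. In particular, the slabs do not touch. It follows that $r=m+2J+q\le4m$, and so $\alpha r\le4q$.

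The top $q$ rows contain more than $2mq$ vertices, all of depth at least $r-2q$. One phase visits at most $B-2(r-2q)+1\le9q$ of them. Hence at least $2m/9$ phases reach these rows, and each of those takes at least $2(r-2q)\ge m$ steps. The total is $\Omega(m^2)=\Omega(|E|/\alpha)$. □

## 8 Conclusions

We have determined the worst-case cost of $k$-taut search on city-block graphs up to a constant factor, for every $k$. Always knowing a shortest path home costs $\Theta(n)$ steps, while always keeping the rope along one costs $\Theta(n^2/\log n)$. It remains to determine:

- the cost of taut search as a function of both $n$ and the radius $r$, since our hard cities have $r=\Theta(n)$;
- the cost of taut search for a learner that can see along streets; and
- the on-line and off-line costs of piecemeal search of city-block graphs when $B=2r$.
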